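\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\rea}{\mathbb{R}}
\newcommand{\fH}{\mathfrak{H}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\cald}{\mathcal{D}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\col}{col}

\begin{document}
\title{Interval Excitation Implies Exponential Convergence of the G+D Estimator: A Short Proof in Continuous and Discrete Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this note we give a short, self-contained proof of the main theorem of Wang, Ortega, Bobtsov, Romero and Yi: their G+D parameter estimator is {\em globally exponentially convergent} when the linear regression is {\em identifiable} or, equivalently, the regressor is interval exciting. In continuous time we assume local integrability of the data and, to pass from identifiability to interval excitation, right continuity of the regressor. The original proof imports two quantitative decay estimates for the gradient algorithm, one for each time domain. We replace both by the {\em equality case} of a one-line dissipation inequality. A single argument then covers continuous and discrete time, with time-varying positive gains, and uses no result from adaptive control.
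\end{abstract}

\section{Introduction}
\label{sec1}

A basic task in identification and adaptive control is to recover on-line a constant vector $\theta\in\rea^q$ from signals related by the linear regression equation (LRE) $y=\phi^\top\theta$. For the classical gradient estimator with a bounded regressor $\phi$, uniform exponential convergence amounts to persistent excitation (PE), that is, to uniform excitation on every time window of some fixed length \cite{AND,SASBOD}. Interval excitation (IE) asks for excitation on only one window \cite{KRERIE}. Schemes that converge under IE include concurrent and composite learning \cite{CHO,PANYU} and the estimator of \cite{KOR}.

Wang, Ortega, Bobtsov, Romero and Yi \cite{WAN} proposed a particularly simple scheme of this kind, called G+D. It runs a gradient estimator together with its fundamental matrix $\Phi$, as in generalized parameter estimation-based observers (GPEBO) \cite{GPEBO}. It then applies the mixing step of dynamic regressor extension and mixing (DREM) \cite{ARA}, which produces the scalar regressor $\Delta=\det\{I_q-\Phi\}$. Their main theorem \cite[Proposition 2]{WAN} states that identifiability of the LRE suffices for exponential convergence, in continuous time (CT) and in discrete time (DT).\footnote{All numbering in, and comments on, \cite{WAN} refer to the arXiv text of August 2021. We have not compared it with the journal version.}

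The difficulty in that theorem is to keep $\Delta$ away from zero. The proof in \cite{WAN} has the following steps.

\medskip
\noindent{\bf S1} Identifiability is converted into a lower bound on the Gram matrix of $\phi$.

\smallskip
\noindent{\bf S2} This bound is converted into a contraction factor for $\Phi$, and then into a bound on $\Delta$. The step takes four lemmata and rests on two imported decay estimates: \cite[Lemma 1]{EFIFRA} in CT and \cite[Proposition 3.3]{TAO} in DT.

\smallskip
\noindent{\bf S3} Convergence is deduced from the PE theorem \cite[Theorem 2.5.1]{SASBOD} in CT, and from an infinite product in DT.
\medskip

We know of no simpler proof in the later literature. The application of G+D in \cite{ORTind} refers to \cite{WAN} for the analysis. The scheme of \cite{LSD} avoids {\bf S2} by changing the estimator: its first stage is least squares, whose inverse covariance has a closed form. Further estimates of the type used in {\bf S2} are found in \cite{CHI,YAO}.

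Our starting point is that such estimates do more than is needed here. The theory of PE requires a contraction factor that is uniform over infinitely many windows. The G+D estimator requires only that {\em one matrix} $\Phi(T)$ have norm below one, and this needs no estimate. A gradient trajectory that loses no length does not move, and a vector that does not move is orthogonal to the regressor. This leads to the following simplifications.

\medskip
\noindent{\bf C1} The theorem is proved from the estimator equations alone. No excitation constant or bound on the regressor appears, and none of the three imported results is cited or rederived in the proof.

\smallskip
\noindent{\bf C2} One argument serves for CT and DT. The gain of the gradient stage need not be continuous, bounded or bounded away from zero; in CT it is subject only to positivity and the local integrability in {\bf A.1} below.
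\medskip

The equality-case idea is classical. It is a standard step in the study of products of projections \cite{HAL} and of paracontracting matrices \cite{ELS}. In CT it is the qualitative form of the invariance of observability under output injection, whose quantitative form underlies the PE theorem \cite{AND,SASBOD}. The same reasoning also occurs within the proof of \cite[Proposition 4.4]{CHI}. Our contribution is to show that it carries the whole G+D theorem. The estimator, the theorem and the algebra in Step 1 of our proof are due to \cite{WAN}.

Section \ref{sec2} puts the hypothesis in the form in which we use it. Section \ref{sec3} states and proves the theorem, and Section \ref{sec4} concludes. Appendix \ref{appa}, on which the proof does not depend, bounds the rate in terms of the excitation level. Acronyms are listed in Appendix \ref{appb}.

\medskip
\noindent{\bf Notation.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $\bar q:=\{1,\dots,q\}$. Time is denoted by $\tau$, with $\tau=t\in\rea_{\ge0}$ in CT and $\tau=k\in\mathbb{Z}_{\ge0}$ in DT. We set
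$$
\fH[s]:=\begin{cases}\dot s(t)&\text{in CT},\\ s(k+1)-s(k)&\text{in DT}.\end{cases}
$$
In DT, intervals consist of integers and $\int_0^T s$ stands for $\sum_{k=0}^{T-1}s(k)$. In CT, solutions are locally absolutely continuous, and differential equations and identities ``on $[0,T)$'' hold almost everywhere.

\section{A Common Form of Identifiability and Interval Excitation}
\label{sec2}

Consider the LRE
\begin{equation}
\label{lre}
y=\phi^\top\theta,
\end{equation}
with known signals $y\in\rea$, $\phi\in\rea^q$ and an unknown constant $\theta\in\rea^q$. In CT, $\phi$ is taken to be locally square integrable.

\begin{definition}
\label{def1}
The regressor $\phi$ is {\em IE} if $\int_0^T\phi\phi^\top\ge CI_q$ for some $T>0$ and $C>0$.
\end{definition}

\begin{definition}
\label{def2}
The LRE \eqref{lre} is {\em identifiable} if $\phi(\tau_1),\dots,\phi(\tau_q)$ form a basis of $\rea^q$ for some instants $\tau_i\ge0$.
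\end{definition}

These are the definitions of \cite{WAN}, except that we also admit unbounded regressors and the instant $\tau_i=0$. We use them only through the following property of a time $T>0$:
\begin{equation}
\label{ker}
v\in\rea^q,\quad \phi^\top v=0\ \text{on }[0,T)\qquad\Longrightarrow\qquad v=0.
\end{equation}

\begin{proposition}[cf. {\cite[Proposition 1]{WAN}}]
\label{pro1}
The regressor is IE if and only if \eqref{ker} holds for some $T$, and in that case the LRE is identifiable. Conversely, if the LRE is identifiable and, in CT, $\phi$ is right continuous at the instants $\tau_i$, then \eqref{ker} holds for every $T>\max_i\tau_i$.
\end{proposition}

\begin{proof}
The equivalence follows from $v^\top(\int_0^T\phi\phi^\top)v=\int_0^T(\phi^\top v)^2$. Under \eqref{ker} the values of $\phi$ span $\rea^q$, so they contain a basis. For the converse, if $\phi^\top v=0$ on $[0,T)$, then $\phi^\top(\tau_i)v=0$ for all $i\in\bar q$ (in CT, by right continuity). Hence $v=0$.
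\end{proof}

\section{Main Result}
\label{sec3}

In this section we prove \cite[Proposition 2]{WAN}. The estimator has a constant gain $\gamma>0$ and a possibly time-varying gain $\gamma_g(\tau)>0$. Its equations have unique global solutions under the following assumption, which is automatic for continuous signals.

\medskip
\noindent{\bf A.1} In CT, $\gamma_g$ is Lebesgue measurable and $\gamma_g|\phi|^2$ is locally integrable.

\begin{proposition}
\label{pro2}
For the LRE \eqref{lre}, under {\bf A.1}, consider the G+D estimator
\begin{subequations}
\label{est}
\begin{align}
\fH[\hat\theta_g]&=\fg\,\phi\,(y-\phi^\top\hat\theta_g), & \hat\theta_g(0)&=\theta_{g0},\label{theg}\\
\fH[\Phi]&=-\fg\,\phi\phi^\top\Phi, & \Phi(0)&=I_q,\label{phi}\\
\fH[\hat\theta]&=\fd\,\Delta\,(Y-\Delta\hat\theta), & \hat\theta(0)&=\theta_0,\label{the}
\end{align}
\end{subequations}
where
$$
\cald:=I_q-\Phi,\qquad \Delta:=\det\{\cald\},\qquad Y:=\adj\{\cald\}(\hat\theta_g-\Phi\theta_{g0}),
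$$
$\adj\{\cdot\}$ is the adjugate, and
$$
(\fg,\fd):=(\gamma_g,\gamma)\ \text{ in CT},\qquad
(\fg,\fd):=\Big(\frac1{\gamma_g+|\phi|^2},\frac1{\gamma+\Delta^2}\Big)\ \text{ in DT}.
$$
Assume that the LRE is identifiable (with $\phi$ right continuous at the $\tau_i$ in CT), or that $\phi$ is IE. Then there exist $T>0$ and $\lambda>0$, depending only on $\phi$ and the gains, such that for all $\theta,\theta_0,\theta_{g0}\in\rea^q$ the error $\tilde\theta:=\hat\theta-\theta$ satisfies
\begin{equation}
\label{exp}
|\tilde\theta_i(\tau)|\le \exp\{-\lambda(\tau-T)\}\,|\tilde\theta_i(0)|,\qquad \tau\ge0,\ i\in\bar q.
\end{equation}
\end{proposition}

\begin{proof}
By Proposition \ref{pro1} we can fix $T$ satisfying \eqref{ker}.

\smallskip
{\em Step 1: the error equation.} Both $\hat\theta_g-\theta$ and $\Phi(\theta_{g0}-\theta)$ solve $\fH[w]=-\fg\phi\phi^\top w$, with the same initial value. They are therefore equal, which gives $\hat\theta_g-\Phi\theta_{g0}=\cald\theta$. Thus $Y=\Delta\theta$, and \eqref{the} becomes
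\begin{equation}
\label{pee}
\fH[\tilde\theta]=-\fd\,\Delta^2\tilde\theta.
\end{equation}

{\em Step 2: the equality case.} For $v\in\rea^q$ put $w:=\Phi v$ and $e:=\phi^\top w$. Then $\fH[w]=-\fg\phi e$, and
\begin{equation}
\label{dis}
\fH[|w|^2]=\left\{\begin{array}{ll}-2\fg e^2&\text{in CT}\\ -(2-\fg|\phi|^2)\,\fg e^2&\text{in DT}\end{array}\right\}\le-\fg e^2,
\end{equation}
because $\fg|\phi|^2<1$ in DT. In particular $|w|$ is nonincreasing.

Suppose that $|w(T)|=|v|$. Since $\fg>0$, \eqref{dis} forces $e=0$ on $[0,T)$. Then $\fH[w]=0$, so $w=v$ on that interval. Hence $\phi^\top v=e=0$ on $[0,T)$, and $v=0$ by \eqref{ker}. So $\Phi(T)$ strictly shortens every nonzero vector and, the unit sphere being compact,
$$
\alpha:=\|\Phi(T)\|=\max_{|v|=1}|\Phi(T)v|<1.
$$

{\em Step 3: convergence.} For $\tau\ge T$ and every $v$,
$$
|\cald(\tau)v|\ge|v|-|w(\tau)|\ge|v|-|w(T)|\ge(1-\alpha)|v|.
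$$
All singular values of $\cald(\tau)$ are thus at least $1-\alpha$, and
\begin{equation}
\label{del}
|\Delta(\tau)|\ge\delta:=(1-\alpha)^q>0,\qquad\tau\ge T.
\end{equation}
Equation \eqref{pee} reads $\dot{\tilde\theta}_i=-\gamma\Delta^2\tilde\theta_i$ in CT and $\tilde\theta_i(k+1)=\tilde\theta_i(k)/(1+\Delta^2(k)/\gamma)$ in DT. Hence $|\tilde\theta_i|$ never increases, and \eqref{del} gives \eqref{exp} with $\lambda=\gamma\delta^2$ in CT and $\lambda=\ln(1+\delta^2/\gamma)$ in DT.
\end{proof}

\begin{remark}
\label{rem1}
Right continuity does not narrow the theorem of \cite{WAN}, where continuity of $\phi$ is invoked in the proof of Proposition 1. Some such condition is unavoidable in CT. If $q=1$, $\phi(1)=1$ and $\phi(t)=0$ for $t\ne1$, the LRE is identifiable, yet $\Phi\equiv1$ and $\hat\theta\equiv\theta_0$. Under the IE hypothesis no continuity is needed.
\end{remark}

\begin{remark}
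\label{rem2}
In DT, \eqref{theg} corrects a misprint. In \cite{WAN} the forward {\em difference} of $\hat\theta_g$, rather than its forward shift, is equated to $(I_q-\fg\phi\phi^\top)\hat\theta_g+\fg\phi y$. Read literally, with $q=1$, $\phi\equiv\gamma_g\equiv1$, $\theta=0$ and $\theta_{g0}=1$, this gives $\hat\theta_g(k)=(3/2)^k$ and an unbounded $\hat\theta$. The proof in \cite{WAN} uses the identity $\hat\theta_g-\theta=\Phi(\theta_{g0}-\theta)$, so the estimator analyzed there is \eqref{est}.
\end{remark}

\begin{remark}
\label{rem3}
The hypothesis is also necessary. If $\phi$ is not IE, then for every $T>0$ some $v\ne0$ has $\phi^\top v=0$ on $[0,T)$, and so $\Phi(T)v=v$. Consequently $\Delta\equiv0$ and $\hat\theta\equiv\theta_0$.
\end{remark}

\section{Conclusions}
\label{sec4}

Under the hypotheses of Proposition \ref{pro2}, exponential convergence of the G+D estimator follows from the dissipation inequality \eqref{dis} and its equality case. We have not revisited the results of \cite{WAN} on disturbances, model reference adaptive control and nonlinear parameterizations. Where their proofs need $\Delta$ to be eventually bounded away from zero, \eqref{del} can replace the lemmata used there.

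\appendices
\section{An Explicit Bound on the Rate}
\label{appa}

The proof above expresses $\lambda$ through $\alpha=\|\Phi(T)\|$, which is available on-line from \eqref{phi}. The theorem of \cite{WAN} states no rate, but its Lemma 3 gives a CT bound in terms of the excitation level. For comparison we derive such a bound by the classical output-injection computation \cite{AND,SASBOD}. Bounds of this form are well known, and their sharpness is studied in \cite{CHI}. This is the kind of computation that Step 2 makes unnecessary for Proposition \ref{pro2}.

\begin{lemma}
\label{lem1}
Assume {\bf A.1}. Let $a$ and $b$ be the least eigenvalue and the trace of $\int_0^T\fg\phi\phi^\top$, and let $\kappa=2$ in CT and $\kappa=1$ in DT. Then
$$
1-\|\Phi(T)\|^2\ge\frac{\kappa a}{2+b^2}.
$$
\end{lemma}

\begin{proof}
Take a unit vector $v$ with $|\Phi(T)v|=\|\Phi(T)\|$, define $w$ and $e$ as in Step 2, and put $E:=\int_0^T\fg e^2$ and $m:=\fg|\phi|^2$. By \eqref{dis}, $\kappa E\le1-\|\Phi(T)\|^2$. Since $v=w(\tau)+\int_0^\tau\fg\phi e$, the Cauchy--Schwarz inequality gives, for $\tau<T$,
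$$
(\phi^\top(\tau)v)^2\le2e^2(\tau)+2E\,|\phi(\tau)|^2\int_0^\tau m.
$$
Multiply by $\fg(\tau)$ and integrate over $[0,T)$. As $2\int_0^T\big(m(\tau)\int_0^\tau m\big)\le(\int_0^Tm)^2=b^2$, we obtain $a\le(2+b^2)E$.
\end{proof}

\begin{remark}
\label{rem4}
In CT with constant $\gamma_g$ we have $a\ge\gamma_gC$ and $b\le\gamma_gT\phi_M$, where $T$ and $C$ are as in Definition \ref{def1} and $\phi_M:=\sup_{[0,T]}|\phi|^2$. Lemma \ref{lem1} then implies the bound $1-\alpha^2\ge\gamma_gC/(1+\gamma_g^2T^2\phi_M^2)$ used in \cite[Lemmas 2 and 3]{WAN}.

For a time-varying gain, \cite[Lemma 2]{WAN} states this bound with $\min_{[0,T]}\gamma_g$ in place of $\gamma_g$. In that form it fails, owing to the freezing effect of large gains \cite[Remark 1.2]{CHI}. Take $T=\pi$, $\phi=\col(\cos t,\sin t)$, $\gamma_g=1+Kt$ on $[0,\pi]$ with $K>0$, and $v=\col(0,1)$. With $z:=w^\top\col(-\sin t,\cos t)$ we have
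$$
\dot e=z-\gamma_ge,\qquad \dot z=-e,\qquad e(0)=0,\qquad z(0)=1,\qquad |z|\le1.
$$
Hence $|e(t)|\le\int_0^t\exp\{-K(t-s)^2/2\}\,ds\le\sqrt{\pi/(2K)}$, so $\alpha\ge z(\pi)\to1$ as $K\to\infty$. Meanwhile $C$, $T$, $\phi_M$ and $\min\gamma_g$ stay fixed. Proposition \ref{pro2} is unaffected, since it needs only $\alpha<1$ for the given gain.
\end{remark}

\section{List of Acronyms}
\label{appb}

\begin{center}
\begin{tabular}{l|l}
\hline\hline
CT, DT & Continuous time, discrete time\\
DREM & Dynamic regressor extension and mixing\\
GPEBO & Generalized parameter estimation-based observer\\
G+D & GPEBO followed by DREM\\
IE & Interval excitation, interval exciting\\
LRE & Linear regression equation\\
PE & Persistent excitation\\
\hline\hline
\end{tabular}
\end{center}

\begin{thebibliography}{99}

\bibitem{AND}
B. D. O. Anderson, Exponential stability of linear equations arising in adaptive identification, {\it IEEE Trans. Automatic Control}, vol. 22, no. 1, pp. 83--88, 1977.

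\bibitem{ARA}
S. Aranovskiy, A. Bobtsov, R. Ortega and A. Pyrkin, Performance enhancement of parameter estimators via dynamic regressor extension and mixing, {\it IEEE Trans. Automatic Control}, vol. 62, pp. 3546--3550, 2017.

\bibitem{CHI}
Y. Chitour, P. Mason and D. Prandi, Worst exponential decay rate for degenerate gradient flows subject to persistent excitation, {\tt arXiv:2006.02935}, 2020.

\bibitem{CHO}
G. Chowdhary, T. Yucelen, M. M\"uhlegg and E. N. Johnson, Concurrent learning adaptive control of linear systems with exponentially convergent bounds, {\it Int. J. Adaptive Control and Signal Processing}, vol. 27, no. 4, pp. 280--301, 2013.

\bibitem{EFIFRA}
D. Efimov and A. Fradkov, Design of impulsive adaptive observers for improvement of persistency of excitation, {\it Int. J. Adaptive Control and Signal Processing}, vol. 29, pp. 765--782, 2015.

\bibitem{ELS}
L. Elsner, I. Koltracht and M. Neumann, On the convergence of asynchronous paracontractions with application to tomographic reconstruction from incomplete data, {\it Linear Algebra and its Applications}, vol. 130, pp. 65--82, 1990.

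\bibitem{HAL}
I. Halperin, The product of projection operators, {\it Acta Sci. Math. (Szeged)}, vol. 23, pp. 96--99, 1962.

\bibitem{KOR}
M. Korotina, J. G. Romero, S. Aranovskiy, A. Bobtsov and R. Ortega, Persistent excitation is unnecessary for on-line exponential parameter estimation: a new algorithm that overcomes this obstacle, {\tt arXiv:2106.08773}, 2021.

\bibitem{KRERIE}
G. Kreisselmeier and G. Rietze-Augst, Richness and excitation on an interval---with application to continuous-time adaptive control, {\it IEEE Trans. Automatic Control}, vol. 35, no. 2, pp. 165--171, 1990.

\bibitem{GPEBO}
R. Ortega, A. Bobtsov, N. Nikolaev, J. Schiffer and D. Dochain, Generalized parameter estimation-based observers: Application to power systems and chemical-biological reactors, {\it Automatica}, vol. 129, 109635, 2021.

\bibitem{ORTind}
R. Ortega {\it et al.}, Indirect adaptive control of nonlinearly parameterized nonlinear dissipative systems, {\tt arXiv:2201.05749}, 2022.

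\bibitem{LSD}
R. Ortega, J. G. Romero and S. Aranovskiy, A new least squares parameter estimator for nonlinear regression equations with relaxed excitation conditions and forgetting factor, {\tt arXiv:2205.00099}, 2022.

\bibitem{PANYU}
Y. Pan and H. Yu, Composite learning robot control with guaranteed parameter convergence, {\it Automatica}, vol. 89, pp. 398--406, 2018.

\bibitem{SASBOD}
S. Sastry and M. Bodson, {\it Adaptive Control: Stability, Convergence and Robustness}, Prentice-Hall, 1989.

\bibitem{TAO}
G. Tao, {\it Adaptive Control Design and Analysis}, John Wiley \& Sons, 2003.

\bibitem{WAN}
L. Wang, R. Ortega, A. Bobtsov, J. G. Romero and B. Yi, Identifiability implies robust, globally exponentially convergent on-line parameter estimation: Application to model reference adaptive control, {\tt arXiv:2108.08436}, 2021. Journal version, without the subtitle: {\it International Journal of Control}, published online 2023.

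\bibitem{YAO}
S. Yao and L. Zhang, On the fundamental limit of the stochastic gradient identification algorithm under non-persistent excitation, {\tt arXiv:2511.19981}, 2025.

\end{thebibliography}
\end{document}
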